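# Minimum information loss when every cross-spectrum matrix carries an artefact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common cross-spectrum matrix is to be estimated from $n$ complex Wishart matrices of order $p$ with $L\ge p$ degrees of freedom. Every matrix may carry an adversarial artefact of arbitrary size, provided that the artefacts have average rank at most $k$. A fixed fraction of the matrices, below one half, may also be replaced outright. A number of eigen-directions proportional to $k$ is then lost to any estimator. When the $r$ worst directions are set aside, the minimax Kullback–Leibler information loss is shown to be of exact order
$$\frac{k^2}{L}\log\frac pr+\frac{p^2}{nL},$$
provided that $n$ and $k$ exceed a constant $C$ and $Ck\le r\le p/C$. An estimator that uses neither $k$ nor $r$ attains this rate. A second estimator, computable in polynomial time, comes within logarithmic factors, in both the loss and the number of directions set aside, when $n\ge p$ and each artefact has rank at most $k$.

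*Keywords:* Breakdown; Cross-spectrum matrix; Low-rank contamination; Minimax rate; Trimmed information loss; Wishart distribution

## 1. Introduction and Summary

Lind, Wiens and Yohai (2012) studied the pooling of cross-spectrum matrices $S_1,\dots,S_n$ from multichannel electroencephalograms, in the common situation in which the raw vectors have been discarded. Their TMIL and MILD estimates average a selected subsample, and remain bounded while fewer than about half of the matrices are bad. As they show, no scale equivariant estimate tolerates more.

Their aim was reliable estimation from large sensor arrays, in which artefacts escape inspection. In a large array, however, there may be no clean matrix at all. One faulty channel spoils a cross-spectrum matrix. So does one wild Fourier coefficient, or one ocular or muscular source. These artefacts have a common feature: each changes the raw data matrix by rank one, and hence $S_j$ by rank at most two, however large it is. We therefore ask how much information must be lost when *all* of the matrices have suffered arbitrary perturbations of low rank, and how that limit can be reached.

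Theorem 1 answers the first question up to constants. Some directions must be abandoned. In the others the loss is the classical $p^2/(nL)$ plus a bias term, which depends on the number of channels only through a logarithm. The logarithm cannot be removed. Section 3 gives an estimate attaining the bound and explains the matching lower bound. Section 4 gives a polynomial-time algorithm.

Sharp rates and efficient algorithms for robust covariance estimation are known when most observations are clean; see Lai et al. (2016), Chen et al. (2018), Diakonikolas et al. (2019), Abdalla and Zhivotovskiy (2022) and Ozminkowski et al. (2026). Learning from batches, as in Jain and Orlitsky (2020), likewise assumes that most batches are clean. Every observation may be affected in the cellwise model (Alqallaf et al., 2009; Hubert et al., 2026) and in that of Awasthi et al. (2020). There the perturbations are sparse in known coordinates or bounded in size, whereas ours are unbounded and lie in unknown directions. We know of no earlier minimax result for this problem.

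The results are theoretical, and we have not tried to make the constants small. Proofs are collected in the Appendix.

## 2. The minimum trimmed information loss

Throughout, $L\ge p\ge2$. The clean matrices are $S_j^0=X_jX_j^*/L$, $j=1,\dots,n$, where the $X_j$ are independent $p\times L$ matrices with independent circular complex Gaussian columns of covariance $\Sigma_0>0$. Nothing is assumed about the conditioning of $\Sigma_0$.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $\langle A,B\rangle=\operatorname{tr}A^*B$, and "ave" or a bar for a sample average. Put
$$\theta=\sqrt{p/(nL)}.$$
The letters $C,c$ denote positive constants that depend at most on the number $\varepsilon$ below.

**Definition 1.** Let $k\ge1$ be an integer and $0\le\varepsilon<1/2$. Positive semidefinite matrices $S_1,\dots,S_n$ form a *$(k,\varepsilon)$-contamination* if, for some set $H$ of at least $(1-\varepsilon)n$ indices,
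$$\sum_{j\in H}\operatorname{rank}(S_j-S_j^0)\le nk .$$
They may depend on $\Sigma_0$, on all of the clean data and on further randomization.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$, and let $f(\lambda)=\lambda-\log\lambda-1$. The information loss used by Lind et al. is $\Delta(\Sigma_0,\Sigma)=\sum_i f(\lambda_i)$. They trim matrices from a sum of such losses. We trim directions.

**Definition 2.** The *trimmed information loss* $\Delta_r(\Sigma_0,\Sigma)$ is the sum of the $p-r$ smallest of the $f(\lambda_i)$. The *minimax loss* $\mathcal M_r$ is the infimum of those $t$ for which some estimate satisfies
$$P\{\Delta_r(\Sigma_0,\hat\Sigma)>t\}\le1/4$$
for every $\Sigma_0$ and every $(k,\varepsilon)$-contamination.

We also write $e_i(\Sigma_0,\Sigma)$ for the $i$th largest of $|\log\lambda_1|,\dots,|\log\lambda_p|$.

**Example.** Let $S_j=S_j^0+tu_ju_j^*$, with the $u_j$ in general position, so that $k=1$. As $t\to\infty$, every eigenvalue of the average of any $h\ge p$ of the $S_j$ diverges. Any such subsample average, TMIL and MILD included, thus has unbounded $\Delta_r$ for every $r<p$.

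**Theorem 1.** *If $n\ge C$, $k\ge C$ and $Ck\le r\le p/C$, then*
$$c\left(\frac{k^2}{L}\log\frac pr+\frac{p^2}{nL}\right)\le\mathcal M_r\le C\left(\frac{k^2}{L}\log\frac pr+\frac{p^2}{nL}\right).\tag{1}$$
*If $2r<k\le p$, then $\mathcal M_r=\infty$.*

The second term in (1) is the order of the loss of the ordinary average on clean data. Within the range of the theorem, artefacts of rank up to $p/\sqrt{n\log p}$ in every matrix therefore cost nothing in rate, apart from the abandoned directions. Theorem 1 follows from Theorems 2 and 3 below.

## 3. The SW estimate

On a subspace of dimension $d$, the eigenvalues of a standardized clean matrix spread over a range of order $\sqrt{d/L}$. An artefact that is hidden in the spectrum of the whole matrix may thus stand out on a smaller subspace. We examine subspaces of every dimension, in the spirit of the projection estimates of Maronna et al. (1992).

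Fix a constant $\alpha$, sufficiently large in terms of $\varepsilon$. Let $\psi(x)=\max\{-1,\min(x,1)\}$ and $\tau_d=\alpha(\sqrt{d/L}+\theta)$. For a $p\times d$ matrix $V$ define the Winsorized trace
$$T_V(S)=\operatorname{tr}\psi\left(\frac{V^*SV-I_d}{\tau_d}\right).$$

**Definition 3.** The outlyingness of $\Sigma>0$ is
$$O(\Sigma)=\max_{1\le d\le p}\ \sup_{V^*\Sigma V=I_d}\left\{\operatorname{med}_j|T_V(S_j)|-\frac{\sqrt\alpha\,d\theta}{\tau_d}\right\}.$$
A *Subspace Winsorized* estimate $\hat\Sigma_{SW}$ is any $\Sigma>0$ with $O(\Sigma)\le\inf O+1$.

The criterion is invariant under simultaneous congruence of $\Sigma$ and the data. It involves neither $k$ nor $r$.

**Theorem 2.** *Let $n\ge C$. With probability at least $1-Ce^{-cp}$, for every $k\ge1$ and every $(k,\varepsilon)$-contamination,*
$$e_i(\Sigma_0,\hat\Sigma_{SW})\le C\left(\frac{k}{\sqrt{iL}}+\theta\right),\qquad Ck\le i\le p,\tag{2}$$
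*and $\Delta_r(\Sigma_0,\hat\Sigma_{SW})$ is at most the right side of (1) for $Ck\le r<p$.*

### 3.1. Breakdown and bias

The lower bounds hold even when artefacts can only add power.

**Theorem 3.** *For every estimate $\hat\Sigma$, each of the following holds for some $\Sigma_0$ and some $(k,0)$-contamination with all $S_j-S_j^0\ge0$.*

*(a) If $2r<k\le p$, then $\Delta_r(\Sigma_0,\hat\Sigma)$ exceeds any prescribed number with probability at least $1/2$.*

*(b) If $C\le k\le r\le p/C$, then $\Delta_r(\Sigma_0,\hat\Sigma)$ is at least the left side of (1) with probability at least $0.45$.*

As in He and Simpson (1993), the bias bound comes from two models that can be contaminated into the same data. The role of total variation is played here by
$$W(\mu,\nu)=\min\{E\operatorname{rank}(X-X'):X\sim\mu,\ X'\sim\nu\}.$$
Let $\gamma_\Sigma$ be the law of $X_1$ when $\Sigma_0=\Sigma$.

**Proposition 1.** *There is a diagonal matrix $\Sigma_\star\ge I$, with $\log(\Sigma_\star)_{ii}\ge c/\sqrt{iL}$ for all $i\le cp$, such that $W(\gamma_I,\gamma_{\Sigma_\star})\le C$.*

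The Kullback–Leibler divergence between these two laws grows at least like $\log p$, yet an artefact of bounded expected rank turns one into the other. This is the source of the logarithm in (1). We first alter a single column of $X$, one entry at a time, and identify the resulting law exactly. The following lemma then removes the remaining discrepancy.

**Lemma 1.** *Let $\nu$ have a finite mean and a density $h\in W^{1,1}_{\rm loc}$ with respect to $\gamma_I$. Then $W(\nu,\gamma_I)\le C\,E_\nu\|\nabla\log h\|_2$.*

## 4. The RW estimate

We do not know how to compute $\hat\Sigma_{SW}$ efficiently. The *Recursively Winsorized* estimate $\hat\Sigma_{RW}$ avoids the search over subspaces. It uses second moments to find half of the column space on which a Winsorized average can be trusted. It then Winsorizes again, at a finer scale, on what remains. Recursive halving was used for casewise outliers by Lai et al. (2016), and bounds related to (A.9) below appear in Cherapanamjeri et al. (2020).

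### 4.1. Computing the RW estimate

Let $\operatorname{clip}_\tau(A)$ be $A$ with its singular values above $\tau$ reduced to $\tau$. On the space of $a\times b$ matrices define the operators
$$A\odot B:Z\mapsto\langle B,Z\rangle A,\qquad B_1\otimes B_2:Z\mapsto B_1ZB_2 .$$
Write Tr for the trace of an operator on this space, and put
$$\|\mathcal E\|_\circ=\sup\{|\operatorname{Tr}\mathcal E(B_1\otimes B_2)|:\|B_1\|_2,\|B_2\|_2\le1\}.$$
This is the operator norm of a rearrangement of the entries of $\mathcal E$, and $\|A\odot B\|_\circ=\|A\|\|B\|$.

Below, $n_0,\alpha_1,\alpha_2$ are suitable absolute constants. If there are more than $p^3$ matrices, only $p^3$ are used, and $n$ denotes the number used. Put $\zeta=p\sqrt{(\log p)/n}$.

**Algorithm 1.**

*Initialization.* Let $S_\circ$ be the average of $S_1,\dots,S_{n_0}$, plus the projector onto the null space of that average. Replace each $S_j$ by $S_\circ^{-1/2}S_jS_\circ^{-1/2}$. Set $\tilde\Sigma=\operatorname{ave}\operatorname{clip}_{36}(S_j)$, $V_1=V_2=I_p$ and $\hat M=0$.

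*Iterative step.* Let $V_1,V_2$ have $a,b$ columns, and stop if $ab=0$. The step is written for $a\le b$; otherwise exchange the roles of rows and columns.

1. Put $Y_j=\sqrt L\,V_1^*S_jV_2$ and $\tau=\alpha_1\sqrt b$. Choose $l$ to minimize the total number, over $j$, of singular values of $Y_j-Y_l$ above $\tau$. Set $Z_j=Y_l+\operatorname{clip}_{2\tau}(Y_j-Y_l)$.
2. Put $\mathcal C=\operatorname{ave}(Z_j-\bar Z)\odot(Z_j-\bar Z)$ and $\mathcal C_0=V_1^*\tilde\Sigma V_1\otimes V_2^*\tilde\Sigma V_2$. Minimize $\operatorname{Tr}\mathcal R$, to within an additive error of 1, over Hermitian $\mathcal R,\mathcal E$ with
$$\mathcal R\ge0,\qquad\|\mathcal E\|_\circ\le\alpha_2\zeta,\qquad\mathcal C-\mathcal C_0\le\mathcal R+\mathcal E.\tag{3}$$
3. Define $Q\ge0$ by $\operatorname{tr}QB=\operatorname{Tr}\mathcal R(I\otimes B)$ for all $B$. Let $U$ contain its $\lfloor b/2\rfloor$ leading orthonormal eigenvectors. Add $V_1\bar Z(I-UU^*)V_2^*$ to $\hat M$, and replace $V_2$ by $V_2U$.

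*Output.* Take the Hermitian part of $\hat M/\sqrt L$ and move each eigenvalue to the nearest point of $[1/4,4]$. Multiply on both sides by $S_\circ^{1/2}$ to obtain $\hat\Sigma_{RW}$.

There are at most $2\log_2p+2$ steps. Each requires $O(n^2)$ singular value decompositions and one semidefinite programme on matrices of order $O(p^2)$. The value of $k$ is not used.

### 4.2. Information loss

**Theorem 4.** *Let $n\ge p$, and suppose that $\operatorname{rank}(S_j-S_j^0)\le k$ for every $j$. With probability at least $0.9$, for all $r$ with $Ck\log p\le r<p$,*
$$\Delta_r(\Sigma_0,\hat\Sigma_{RW})\le C\left(\frac{k^2\log^5p}{L}+\frac{p^2}{nL}\right).$$

The sampling term is optimal, and the bias term is optimal up to logarithms. Unlike Theorem 2, this result does not cover matrices that have been replaced outright.

## Appendix. Derivations

We use Gaussian concentration and three standard facts. For the last two see Vershynin (2018, Chapter 4) and, after symmetrization, Tropp (2015, Chapter 4).

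**(F1)** If two Hermitian matrices differ by rank $\rho$, the numbers of their eigenvalues above any level differ by at most $\rho$. The same holds for the singular values of arbitrary matrices.

**(F2)** Let $X$ be a standard complex Gaussian $q\times L$ matrix with $q\le L$, and let $D=\|XX^*/L-I\|$. Then $P(\|X\|>3\sqrt L)\le e^{-cL}$ and $ED^4\le C(q/L)^2$. For $0<t\le1$, $P(D>C\sqrt{q/L}+t)\le2e^{-cLt^2}$.

**(F3)** Independent random matrices $K_j$ with dimensions at most $p^2$ satisfy
$$E\Big\|\sum_j(K_j-EK_j)\Big\|\le C\Big(\log p\sum_j E\|K_j\|^2\Big)^{1/2}.$$

In the upper bounds we take the $X_j$ to be standard and write
$$S_j^0=\Sigma_0^{1/2}(I+G_j/\sqrt L)\Sigma_0^{1/2},\qquad G_j=(X_jX_j^*-LI)/\sqrt L .$$
Define $\tilde G_j$ in the same way from $\operatorname{clip}_{3\sqrt L}(X_j)$. Clipping is projection onto a convex set, so $\tilde G_j$ is a 6-Lipschitz function of $X_j$ in the Frobenius norm. By unitary invariance and (F2), $E\tilde G_j=-\beta I$ with $0\le\beta\le Ce^{-cL}$.

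Two preliminary results are needed. A *contraction* is a matrix of operator norm at most 1.

**Lemma 2.** *Let $\Phi(z;X)$ be a norm of a quantity that is real-linear in each of at most four arguments $z_i$. Let these range over unit balls of normed spaces of total real dimension at most $D$. Suppose that, for each $z$, $\Phi$ is $\ell$-Lipschitz in $X=(X_1,\dots,X_n)$ and has mean at most $\mu$. Then $\sup_z\Phi\le2\mu+C\ell\sqrt D$ with probability at least $1-e^{-2D}$.*

**Proof of Lemma 2.** Choose $1/8$-nets of the balls whose product has at most $17^D$ points. By multilinearity the supremum is at most twice the maximum over this product. Apply Gaussian concentration and a union bound. □

**Lemma 3.** *With probability at least $1-e^{-p}$ the following hold for all $d\le p$, all integers $K\ge n$ and all $p\times d$ contractions $V_1,V_2$. If $s_1\ge s_2\ge\cdots$ are the pooled singular values of the $n$ matrices $V_1^*\tilde G_jV_2$, then*
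$$\sum_{i\le K}s_i^2\le C(K+p)d,\tag{A.1}$$
$$\sum_j|\operatorname{tr}V_1^*\tilde G_jV_2|^2\le C(n+pd)d.\tag{A.2}$$

**Proof of Lemma 3.** The square root of the left side of (A.1) is the supremum of $|\sum_j\operatorname{tr}U_j^*V_1^*\tilde G_jV_2U_j'|$. Here $U_j,U_j'$ are $d\times k_j$, with $\sum k_j=K$, $\sum\|U_j\|_2^2\le1$ and $\max\|U_j'\|\le1$. For each of the at most $4^K$ choices of $(k_j)$, apply Lemma 2 to $V_1,V_2,(U_j),(U_j')$, with
$$D=4(K+p)d,\qquad\ell=6,\qquad\mu=C+\beta\sqrt K.$$

For (A.2), apply it to $|\sum_jz_j\operatorname{tr}V_1^*\tilde G_jV_2|$, where $\sum|z_j|^2\le1$. Now $D=2n+4pd$, $\ell=6\sqrt d$ and $\mu=C\sqrt d+\beta d\sqrt n\le C\sqrt{nd}$. Finally, sum the failure probabilities over $K$ and $d$. □

**Proof of Theorem 2.** By invariance take $\Sigma_0=I$. Put $\eta=(1/2-\varepsilon)/4$, and
$$u_d=\sqrt{d/L}+\theta,\qquad w_d=\sqrt{d/L}+d\theta\le du_d .$$
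Work on the event that Lemma 3 holds and $\tilde G_j=G_j$ for all but $\eta n$ indices. By (F2) and Markov's inequality it has the stated probability.

Let $V^*V=I_d$, and let $x_{j1},\dots,x_{jd}$ be the eigenvalues of $V^*\tilde G_jV/\sqrt L$. Use (A.1) with $K=\max\{n,\min(p,nd)\}$. The $K$th largest of the $|x_{ji}|$ is at most $C\sqrt{(1+p/K)d/L}\le C_1u_d$. The $K$ largest sum to at most $C\sqrt{K(K+p)d/L}\le Cnw_d$. By (A.2), also $\sum_j|\sum_ix_{ji}|\le Cnw_d$. Hence all but $\eta n$ indices satisfy
$$\Big|\sum_ix_{ji}\Big|+\sum_i|x_{ji}|\,1\{|x_{ji}|>C_1u_d\}\le C_2w_d.\tag{A.3}$$

Call $j$ *regular for $V$* if (A.3) holds, $j\in H$, $\tilde G_j=G_j$ and $\operatorname{rank}(S_j-S_j^0)\le k/\eta$. At least $(1-\varepsilon-3\eta)n>n/2$ indices are regular. The constants $C_1,C_2$ do not depend on $\alpha$, and we take $\alpha\ge\max(2C_1,C_2^2,128^2)$.

For regular $j$, (A.3) gives
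$$|T_V(S_j^0)|\le C_2w_d/\tau_d\le1+\sqrt\alpha\,d\theta/\tau_d.\tag{A.4}$$
Since $\psi$ has total variation 2, (F1) gives $|T_{V'}(S_j)-T_{V'}(S_j^0)|\le2k/\eta$ for every $V'$. It follows that $O(I)\le1+2k/\eta$, and so $\hat\Sigma=\hat\Sigma_{SW}$ satisfies
$$O(\hat\Sigma)\le2+2k/\eta.\tag{A.5}$$

Suppose now that $\tau_d\le1$, that $0<\delta\le\tau_d/4$, and that $\hat\Sigma^{-1}$ has $d$ eigenvalues of at least $1+\delta$. Let $\Lambda$ be their diagonal matrix and $V$ a matrix of corresponding orthonormal eigenvectors. Then $\hat V=V\Lambda^{1/2}$ satisfies $\hat V^*\hat\Sigma\hat V=I_d$.

Let $j$ be regular for $V$. The ordered eigenvalues of $\hat V^*S_j^0\hat V$ are at least the correspondingly ordered numbers $(1+\delta)(1+x_{ji})$. By (A.3), at most $2C_2w_d/\tau_d\le d/2$ of the $|x_{ji}|$ exceed $\tau_d/2$. Each of the other eigenvalues rises by at least $\delta/2$, and a rise of $\delta/2$ stays within the linear part of $\psi$. No eigenvalue falls. Thus
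$$T_{\hat V}(S_j^0)\ge T_V(S_j^0)+d\delta/(4\tau_d).$$

Taking the median and using (A.4) and (A.5), we obtain
$$\delta\le\delta_d:=C_3k\tau_d/d+8\sqrt\alpha\,\theta,\qquad C_3=12+16/\eta .$$
The argument is the same, with signs reversed, if $d$ eigenvalues are at most $1-\delta$.

If $d\ge16C_3k$ then $\delta_d\le\tau_d/8$, so that $\delta=2\delta_d$ is admissible and gives a contradiction. Fewer than $2d$ eigenvalues therefore lie outside $(1-2\delta_d,1+2\delta_d)$, and $e_{2d}\le4\delta_d\le1/2$.

Given $Ck\le i\le p$, take $d=\lfloor i/(4\alpha^2)\rfloor$. Then $\tau_d\le1$ provided that $n\ge4\alpha^2$, and (2) follows. Since $f(e^x)\le x^2$ for $|x|\le1$, we have $\Delta_r\le\sum_{i>r}e_i^2$, which gives the last assertion. □

**Proof of Lemma 1.** The rank of a complex matrix is at most that of the real $p\times2L$ matrix formed from its real and imaginary parts. It therefore suffices to treat a real standard Gaussian matrix $G$, with law $\gamma$. The argument combines semigroup interpolation (Ledoux, 1994) with a second moment calculation familiar from spiked models (Perry et al., 2018).

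Let $\mathcal F$ be the class of Borel functions with $|F(x)-F(y)|\le\operatorname{rank}(x-y)$. Their oscillation is at most $p$, so
$$\kappa=\sup_{F\in\mathcal F}\|E[F(G)G]\|_2<\infty.$$
Put $P_\rho F(x)=EF(\rho x+\sqrt{1-\rho^2}\,G)$. The class $\mathcal F$ is closed under translation and dilation of the argument. Differentiation of the Gaussian kernel therefore gives
$$\|\nabla P_\rho F(x)\|_2\le\kappa\rho/\sqrt{1-\rho^2}.\tag{A.6}$$
If $F_m$ is the Hermite component of $F$ of degree $m$, then $m\rho^{2m}EF_m^2\le E\|\nabla P_\rho F\|_2^2$. The choice $\rho^2=1-1/m$ gives $EF_m^2\le e\kappa^2$ for $m\ge2$.

We next show that $\kappa\le4$. Let $M=\sum s_ia_ib_i^T$ be a singular value decomposition with $\sum s_i^2=1$. For independent random signs $\epsilon_i$ put
$$Z=\Big(\sum\epsilon_i\sqrt{s_i}\,a_i\Big)\Big(\sum\epsilon_i\sqrt{s_i}\,b_i\Big)^T .$$
This matrix has rank one and mean $M$. The density of $G+tZ$ with respect to $\gamma$ has the Hermite expansion $\sum t^mg_m$, in which $g_1(x)=\langle M,x\rangle$. With $Z'$ an independent copy of $Z$,
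$$Eg_m^2=\frac{E\langle Z,Z'\rangle^m}{m!}=\frac{E(\sum s_i\epsilon_i)^{2m}}{m!}\le\frac{(2m-1)!!}{m!}\le2^m .$$
Since $EF(G+tZ)-EF(G-tZ)\le1$,
$$t\langle E[F(G)G],M\rangle\le\tfrac12+\sqrt e\,\kappa\sum_{m=3,5,\dots}(\sqrt2\,t)^m .$$
Taking $t=1/4$, and the supremum over $M$ and $F$, gives $\kappa\le2+\kappa/2$.

Gaussian integration by parts and (A.6) now yield, for $F\in\mathcal F$,
$$E_\nu F-E_\gamma F=\int_0^1\rho^{-1}E_\gamma\langle\nabla h,\nabla P_\rho F\rangle\,d\rho\le2\pi E_\gamma\|\nabla h\|_2 .$$

Rank is lower semicontinuous. By Kantorovich duality (Villani, 2009, Theorem 5.10), $W(\nu,\gamma)$ is the supremum of $E_\nu\phi-E_\gamma\chi$ over bounded continuous pairs with $\phi(x)-\chi(y)\le\operatorname{rank}(x-y)$. For such a pair, $F(x)=\inf_z\{\chi(x+z)+\operatorname{rank}z\}$ is upper semicontinuous, belongs to $\mathcal F$, and satisfies $\phi\le F\le\chi$. The lemma follows. □

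**Proof of Proposition 1.** Let $q=\lfloor p/C_0\rfloor$, with $C_0\ge4$ a large constant. For $i\le q$ put
$$m_i=L-i+1,\qquad\ell_i=\tfrac1{24}\sqrt{L/i},\qquad(\Sigma_\star)_{ii}=1+\ell_i/m_i,$$
and let the other diagonal entries be 1. These entries have the required size.

*Step 1: a coupling in the plane.* Let $\xi$ be a standard complex Gaussian variable, and let $0\le\rho\le1/\sqrt2$. We construct a function $\xi'$ of $\xi$, also standard Gaussian, with $|\xi'-\xi|=\rho$.

The distribution function $\Psi(x)=1-e^{-x^2}$ of $R=|\xi|$ is convex on $[0,\rho]$, and hence superadditive there. Put $R'=R$ if $R\ge\rho$. Otherwise define $R'$ by $\Psi(R')=\Psi(\rho)-\Psi(R)$. Then $R'$ has the law of $R$, and $|R-R'|\le\rho\le R+R'$. There is thus an angle $\varphi(R)$ for which $\xi'=R'e^{\mathrm i\varphi(R)}\xi/R$ is at distance $\rho$ from $\xi$. Its phase is uniform and independent of $R'$, as required.

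*Step 2: altering one column.* Let $X\sim\gamma_I$ have rows $x_i$, and let $\mathbf e$ be the last coordinate vector of $\mathbb C^L$. We replace the first $q$ rows in turn. Let $\Pi$ project onto the span of $x_1',\dots,x_{i-1}'$, and put $\omega_i=\|\Pi\mathbf e\|^2/\|\Pi^\perp\mathbf e\|^2$.

If $\ell_i\omega_i\le1/2$, set $x_i'=x_i+b_i\mathbf e$ with $|b_i|^2=\ell_i(1+\omega_i)$. Then
$$\|b_i\Pi^\perp\mathbf e\|^2=\ell_i,\qquad\|b_i\Pi\mathbf e\|^2=\ell_i\omega_i\le\tfrac12 .$$
By Step 1, the phase of $b_i$ can be chosen, as a function of $\Pi x_i$ and the past, so that $\Pi x_i'$ is standard Gaussian in the range of $\Pi$. If $\ell_i\omega_i>1/2$, add to $x_i$ instead a vector of squared length $\ell_i$ that is determined by the past and orthogonal to that range.

In either case, given the past and $\Pi x_i$, the variable $t_i=\|\Pi^\perp x_i'\|^2$ has a fixed noncentral gamma law. This is the law $\mathrm{Gamma}(m_i+\nu_i)$ mixed over $\nu_i\sim\mathrm{Poisson}(\ell_i)$. Consequently the Cholesky factor $T$ of the Gram matrix of $x_1',\dots,x_q'$ has independent entries. Those below the diagonal are standard complex Gaussian, and $T_{ii}^2=t_i$.

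Let $X^-$ consist of the first $q$ rows and $L-1$ columns of $X$. By (F2) and a Chernoff bound, outside an event of probability $Ce^{-c\sqrt L}$,
$$X^-X^{-*}\ge\tfrac L2I,\qquad\sum_{j\le i}|x_{jL}|^2\le2\sqrt{iL}\quad(i\le q).$$
We claim that the first case then always occurs, with $\omega_i\le5$. Suppose that this is so before step $i$, and write the first $i-1$ new rows as $(X^-_{i-1},u)$. Then
$$\|u\|^2\le4\sqrt{iL}+12\sum_{j<i}\ell_j\le5\sqrt{iL}.$$
By the Sherman–Morrison formula,
$$\omega_i=u^*(X_{i-1}^-X_{i-1}^{-*})^{-1}u\le10\sqrt{i/L}\le5,\qquad\ell_i\omega_i\le\tfrac{10}{24}.$$
This proves the claim. Hence the new matrix $X'$ satisfies $E\operatorname{rank}(X-X')\le1+Cqe^{-c\sqrt L}\le C$.

Multiply $X$ and $X'$ on the right by the same independent Haar unitary matrix. The first retains the law $\gamma_I$. By Bartlett's decomposition, the second is a mixture, over independent Poisson variables $\nu_i$, of the laws $\mu_\nu$ with $\gamma_I$-density proportional to $\prod_{i\le q}t_i^{\nu_i}$. (Their Gram matrices have Riesz distributions; see Hassairi and Lajmi, 2001.) Since couplings can be mixed and composed, it remains to show that $EW(\mu_\nu,\gamma_{\Sigma_\star})\le C$.

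*Step 3: the remaining discrepancy.* Put $\delta_i=\ell_i/(m_i+\ell_i)$. The density of $\mu_\nu$ with respect to $\gamma_{\Sigma_\star}$ is
$$h\propto\prod_{i\le q}t_i^{\nu_i}\exp(-\delta_i\|x_i\|^2).$$
Write the first $q$ rows as $T\Omega$, where $\Omega$ has orthonormal rows. Each $t_i$ is a ratio of consecutive Gram determinants, and $\nabla\log\det XX^*=2(XX^*)^{-1}X$. It follows that
$$\nabla\log h=2\{T^{-*}\operatorname{diag}(\nu)-\operatorname{diag}(\delta)T\}\Omega .$$
We bound the expected squared entries of the matrix in braces, using $m_i\ge3L/4$ and $E\nu_i^2\le2L/i$.

Below the diagonal, row $i$ contributes $\delta_i^2(i-1)\le C/L$.

Given $\nu$, the $i$th diagonal entry contributes
$$E\frac{(\nu_i-\delta_it_i)^2}{t_i}=\frac{(1-\delta_i)^2(\nu_i-\ell_i)^2}{m_i+\nu_i}+\frac{\nu_i^2}{(m_i+\nu_i)(m_i+\nu_i-1)} .$$
The mean of this over $\nu_i$ is at most $C/\sqrt{iL}$.

For the entries above the diagonal, let $T_i$ be the leading $i\times i$ block of $T$, and put $a_i=E[\|T_i^{-1}\|_2^2\mid\nu]$. The last row of $T_i^{-1}$ is $T_{ii}^{-1}(-T_{i,<i}T_{i-1}^{-1},\,1)$, and $E[t_i^{-1}\mid\nu]\le1/(L-i)$. Hence
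$$1+a_i\le(1+a_{i-1})\frac{L-i+1}{L-i},\qquad\text{so that}\qquad a_i\le\frac{i}{L-i}.$$
Column $i$ therefore contributes at most $CiE\nu_i^2/L^2\le C/L$.

Summation over $i\le q$ gives $E\|\nabla\log h\|_2^2\le C$. The function $h$ is locally bounded, and is smooth off an algebraic set of real codimension at least two, so it lies in $W^{1,1}_{\rm loc}$. Multiplication by $\Sigma_\star^{-1/2}$ preserves rank and changes gradients by a bounded factor. Lemma 1 completes the proof. □

**Proof of Theorem 3.** Suppose that $X_j\sim\gamma_I$ and $X_j'\sim\gamma_{\Sigma_1}$ are coupled. The quadratic form of $(X_j'X_j'^*-X_jX_j^*)/L$ vanishes on the orthogonal complement of the range of $X_j-X_j'$. Its positive and negative parts $N_j^\pm$ thus each have rank at most $\operatorname{rank}(X_j-X_j')$, and
$$X_jX_j^*/L+N_j^+=X_j'X_j'^*/L+N_j^-.\tag{A.7}$$
Under either model, let the contamination report the matrices (A.7) when $\sum_j\operatorname{rank}(X_j-X_j')\le nk$, and the clean matrices otherwise. On the former event the estimate is the same under both models.

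(a) Take $\Sigma_1=\operatorname{diag}(tI_k,I_{p-k})$ and $X_j'=\Sigma_1^{1/2}X_j$. Suppose that $\Delta_r(I,\Sigma)$ and $\Delta_r(\Sigma_1,\Sigma)$ are both at most $t_0$. Then $v^*\Sigma_1v/v^*v$ is bounded in terms of $t_0$ on a subspace of codimension at most $2r<k$. This subspace meets the span of the first $k$ coordinates nontrivially, which is impossible for large $t$.

(b) The same intersection of subspaces, with the Courant–Fischer theorem, gives
$$e_{4i}(\Sigma_0,\Sigma_1)\le e_i(\Sigma_0,\Sigma)+e_i(\Sigma_1,\Sigma).$$
Since $f(e^x)\ge\min(x^2,1)/3$, it follows that
$$\Delta_r(\Sigma_0,\Sigma)+\Delta_r(\Sigma_1,\Sigma)\ge\tfrac16\sum_{r<i\le p/4}\min\{e_{4i}(\Sigma_0,\Sigma_1),1\}^2.\tag{A.8}$$

Left multiplication by an invertible matrix preserves rank. Proposition 1 and the triangle inequality therefore give $W(\gamma_I,\gamma_{\Sigma_\star^s})\le Cs$ for each positive integer $s$. Choose $s\ge ck$ so that this is at most $k/10$. Put $\Sigma_1=\Sigma_\star^s$ and use $n$ independent copies of an optimal coupling. By Markov's inequality the two contaminated samples coincide with probability at least $0.9$. With $\Sigma_0=I$, the right side of (A.8) is at least
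$$c\sum_{r<i\le cp}\frac{k^2}{iL}\ge\frac{ck^2}{L}\log\frac pr .$$
Under one of the two models, the loss is at least half of this with probability at least $0.45$.

The second term needs no contamination. At least half of all symmetric $p\times p$ sign matrices have norm at most $C\sqrt p$. Greedy selection in the Hamming metric gives $e^{cp^2}$ of them with $\|B-B'\|_2^2\ge cp^2$ for each pair. Each difference then has at least $cp$ eigenvalues of modulus at least $c\sqrt p$.

Put $\Sigma_B=I+c_0B/\sqrt{nL}$. For small $c_0$ the divergences $nL\Delta(\Sigma_B,\Sigma_{B'})$ are at most $Cc_0^2p^2$. By Fano's inequality, any rule for identifying $B$ errs with probability at least $1/2$ for some $B$. On the other hand, $e_i(\Sigma_B,\Sigma_{B'})\ge c\theta$ for $i\le cp$. By (A.8), an estimate with loss below $cp\theta^2$ identifies $B$. Taking the larger of the two lower bounds proves (b). □

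**Proof of Theorem 4.** The assertion is empty unless $p$ is large. We may assume that $p\le n\le p^3$, because beyond $p^3$ the term $p^2/n$ is dominated by $k^2$.

*Step 1: the good event.* The complex Gaussian fourth moment formula shows that $E\,G_j\odot G_j$ is the identity operator. By (F2), (F3) and Markov's inequality, with probability at least $0.95$ we have $\|X_j\|\le3\sqrt L$ for all $j$, the average of the first $n_0$ matrices $X_jX_j^*/L$ has spectrum in $[1/4,4]$, and
$$\|\bar G\|\le C\sqrt{p/n},\qquad\|\operatorname{ave}G_j\odot G_j-I\otimes I\|_\circ\le C\zeta.\tag{A.9}$$
In particular $\tilde G_j=G_j$. We assume also the conclusion of Lemma 3, and one further bound.

Put $m=k\sqrt{n/\log p}$, and define the norm
$$|||\mathcal X|||=\inf\{\|\mathcal X_1\|_1+m\|\mathcal X_2\|_\circ:\mathcal X=\mathcal X_1+\mathcal X_2\}.$$
Consider $a\le b\le p$, contractions $V_1,V_2$ with $a$ and $b$ columns, and $a\times b$ matrices $N_j$ satisfying
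$$\operatorname{ave}\operatorname{rank}N_j\le Ck,\qquad\operatorname{ave}\|N_j\|_2^2\le Ckb,\qquad\operatorname{ave}\|N_j\|^2\le Cb.\tag{A.10}$$
With probability at least $1-e^{-p}$, for all such choices simultaneously,
$$|||\operatorname{ave}(V_1^*\tilde G_jV_2)\odot N_j|||\le C'kb.\tag{A.11}$$

To see this, fix the ranks, in one of at most $e^{Cnk}$ ways. Write $N_j=U_jU_j'^*$, where the $U_j'$ are contractions and $(U_j)$ obeys the two norm constraints in (A.10). Those constraints define the unit ball of a norm.

For fixed arguments, the bound $|||\cdot|||\le\|\cdot\|_1$ shows that the left side of (A.11) is $C\sqrt{kb/n}$-Lipschitz in $X$. Lemma 2, applied to pairs of unit vectors with every $D\ge4b$, gives $E\|V_1^*\tilde G_jV_2\|^2\le Cb$. The bound $|||\cdot|||\le m\|\cdot\|_\circ$ and (F3) then show that the mean is at most
$$Cm\big(b\sqrt{(\log p)/n}+\beta\sqrt b\big)\le Ckb .$$
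Lemma 2 with $D=Cnkb$, and a union bound, give (A.11).

*Step 2: initialization.* Let $\Gamma_0=S_\circ^{-1/2}\Sigma_0^{1/2}$. The matrix $S_\circ$ differs from the corresponding clean average by rank at most $2n_0k$. By (F1), all but $Ck$ singular values of $\Gamma_0$ lie in $[1/2,2]$. Move the others into this interval, call the result $\Gamma$, and put $\Sigma'=\Gamma\Gamma^*$.

In the transformed coordinates, the true covariance differs from $\Sigma'$ by rank at most $Ck$. Likewise $S_j$ differs by rank at most $Ck$ from $\Sigma'+\Gamma G_j\Gamma^*/\sqrt L$, a matrix of norm at most 36. The same is true of $\operatorname{clip}_{36}(S_j)$, for which the difference also has bounded norm. Hence
$$\tilde\Sigma-\Sigma'=D_1+D_2,\qquad\|D_1\|_1\le Ck,\qquad\|D_2\|\le C\theta.\tag{A.12}$$

*Step 3: one block.* Fix an iterative step, and put
$$M=\sqrt L\,V_1^*\Sigma'V_2,\qquad E_j=V_1^*\Gamma G_j\Gamma^*V_2 .$$
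The uniform bounds apply to the contractions $\Gamma^*V_i/2$, although these depend on the data.

Write $E_j=E_j'+E_j''$, where the $E_j''$ contain the $n$ largest pooled singular components. By (A.1), with $\alpha_1$ large enough,
$$\|E_j'\|\le\tau/2,\qquad\operatorname{ave}\operatorname{rank}E_j''\le1,\qquad\operatorname{ave}\|E_j''\|_2^2\le Cb.$$
Thus $Y_j-M-E_j'$ has rank $\rho_j$, with $\operatorname{ave}\rho_j\le Ck$.

The number $c_{jl}$ of singular values of $Y_j-Y_l$ above $\tau$ is at most $\rho_j+\rho_l$. The chosen $l$ therefore has $\operatorname{ave}_jc_{jl}\le Ck$, and some $j$ has $c_{jl}+\rho_j\le Ck$. It follows that
$$Y_l=M+J+R,\qquad\|J\|\le3\tau/2,\qquad\operatorname{rank}R\le Ck.$$
By (F1), $\operatorname{clip}_{2\tau}(Y_j-Y_l)$ differs from $E_j'-J$ by a matrix of rank at most $2\rho_j+Ck$ and norm at most $4\tau$. Consequently
$$Z_j=M+R+E_j+N_j,\tag{A.13}$$
where the $N_j$ satisfy (A.10).

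*Step 4: the value of the programme.* A covariance is dominated by the second moment about any point, so
$$\mathcal C\le\operatorname{ave}(E_j\odot E_j+E_j\odot N_j+N_j\odot E_j+N_j\odot N_j).$$
Call an operator *small* if it is the sum of one with trace norm at most $Ckb$ and one with $\|\cdot\|_\circ\le C\zeta$.

The last average is small by (A.10). The two cross terms are small by (A.11), since $kb/m\le\zeta$. By (A.9), the first average differs by a small operator from $V_1^*\Sigma'V_1\otimes V_2^*\Sigma'V_2$. By (A.12), and because $b\theta\le\zeta$, this in turn differs by a small operator from $\mathcal C_0$.

Take Hermitian parts, and replace the part of bounded trace norm by its positive part. For $\alpha_2$ large enough, this gives a feasible point of (3) with $\operatorname{Tr}\mathcal R\le Ckb$. The computed solution therefore has $\operatorname{tr}Q\le Ckb$. In particular, $Q$ has norm at most $Ck$ on the range of $I-UU^*$.

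*Step 5: the accepted half.* Let $s_d$ be the $d$th singular value of $\bar N(I-UU^*)$, and suppose that $s_d>0$. Let $P_1,P_2$ project onto the first $d$ left and right singular vectors, and write $A^\flat=P_1AP_2$. Testing (3) against $P_1\otimes P_2\le I\otimes P_2$ gives
$$\operatorname{ave}\|Z_j^\flat-\bar Z^\flat\|_2^2\le\operatorname{Tr}\mathcal C_0(P_1\otimes P_2)+Cd(k+\zeta).$$
On the other hand, (A.9) and (A.12) give
$$\operatorname{ave}\|E_j^\flat-\bar E^\flat\|_2^2\ge\operatorname{Tr}\mathcal C_0(P_1\otimes P_2)-Cd(k+\zeta).$$

Put $v=\operatorname{ave}_{j,i}\|N_j^\flat-N_i^\flat\|_2^2$. By (A.13), the difference between the two left sides is
$$v/2+2\operatorname{Re}\operatorname{ave}_{j,i}\langle E_j^\flat,N_j^\flat-N_i^\flat\rangle.$$
For fixed $i$, the matrices $N_j^\flat-N_i^\flat$ have total rank at most $n(Ck+\operatorname{rank}N_i)$. Apply (A.1) with this $K$, and then the Cauchy–Schwarz inequality over $i$. The cross term has modulus at most $C\sqrt{kdv}$. Hence $v\le Cd(k+\zeta)$.

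By Markov's inequality, some $i$ has both $\operatorname{rank}N_i\le Ck$ and $\operatorname{ave}_j\|N_j^\flat-N_i^\flat\|_2^2\le3v$. For this $i$, (F1) and the inequality $\|A\|_1\le\sqrt{\operatorname{rank}A}\,\|A\|_2$ yield
$$(d-Ck)s_d\le\|\bar N^\flat-N_i^\flat\|_1\le C\sqrt{kv}.$$
Thus $s_d^2\le Ck(k+\zeta)/d$ for $d\ge C'k$. Summing over $d$, we find that $\bar N(I-UU^*)$ is the sum of a matrix of rank at most $Ck$ and one of squared Frobenius norm at most $Ck(k+\zeta)\log p$.

*Step 6: assembly.* The $O(\log p)$ accepted blocks form an orthogonal decomposition of the space of $p\times p$ matrices. Let $\check\Sigma$ be the Hermitian part of $\hat M/\sqrt L$. By (A.9), (A.13) and Step 5, $\check\Sigma-\Sigma'$ is the sum of Hermitian matrices of rank at most $Ck\log p$ and of Frobenius norm at most $\delta$, respectively, where
$$L\delta^2=C\{k(k+\zeta)\log^2p+p^2/n\}\le C(k^2\log^5p+p^2/n).$$

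The spectrum of $\Sigma'$ lies in $[1/4,4]$. By (F1) and the Hoffman–Wielandt inequality, the squared distances of the eigenvalues of $\check\Sigma$ from this interval sum to at most $\delta^2$, once $Ck\log p$ of them are omitted. The final adjustment of eigenvalues therefore preserves a decomposition of the same form. So does the replacement of $\Sigma'$ by the true transformed covariance.

It follows that, apart from $Ck\log p$ of them, the eigenvalues of $\hat\Sigma_{RW}^{-1}\Sigma_0$ satisfy $\lambda_i\ge1/16$ and $\sum(\lambda_i-1)^2\le C\delta^2$. Since $f(\lambda)\le C(\lambda-1)^2$ for $\lambda\ge1/16$, the theorem is proved. □
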